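# Label Noise and Adversarial Risk: A Test-Time Law of Robustness for Two-Layer Networks with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adversarial risk, on fresh test instances, of networks with one hidden layer that fit noisy labels. Bubeck and Sellke asked how their law of robustness, which concerns the Lipschitz constant, relates to robust generalization error. We answer this question for two-layer networks whose weights are arbitrary real numbers.

Suppose a network with $k$ units fits $M$ noisy labels on the unit sphere of $\mathbb R^n$. We show that almost every test instance can be moved to a point where the network errs, by a perturbation of length $\tilde O(\sqrt{1/n+k/M})$. For regression, this holds at every width and for every piecewise polynomial activation. For classification by ReLU networks, it holds for $k\le M/(32\sqrt n)$. It holds up to $k=M/8$ if the fitted labels survive inverse-polynomial changes of the training instances. The radius is optimal up to a logarithmic factor.

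The law is special to one hidden layer. With two hidden layers of threshold units, $O(n+M/n)$ units fit the noise and resist perturbations of constant length.

## 1 Introduction

A neural network can fit mislabeled examples and still predict well, because the region in which it errs may have very small probability. An adversary, however, only needs that region to be *near* the test instance. Diochnos, Mahloujifar and Mahmoody [DMM18] turned this observation into a method: bound the volume of the *error region* from below, and apply an isoperimetric inequality to it. Gilmer et al. [GMF+18] argued similarly on the sphere, and [MDM19] treats general concentrated spaces. In these works the volume is given as an assumption. Here we derive it from the fact that a network has fitted noise.

**Our general goal.** Bubeck, Li and Nagaraj [BLN21] conjectured that a two-layer network with $k$ units and arbitrary weights needs Lipschitz constant $\Omega(\sqrt{M/k})$ to fit $M$ random labels. Bubeck and Sellke [BS21] proved such a law, up to logarithms, for general models with polynomially bounded weights.

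A large Lipschitz constant shows only that a model is steep somewhere, possibly far from all test instances. Bubeck and Sellke therefore posed the relation between training error, Lipschitz constant and robust generalization error as an open problem [BS21, Section 1.1]. We take it up for the networks of [BLN21]:

> *How wide must a two-layer network with unrestricted weights be, if it is to fit noisy labels and have small adversarial risk on test data?*

**Studying arbitrary weights.** For a finite class $\mathcal H$ the volume is easy to bound. A set of volume $\mu$ contains $M$ random points with probability $\mu^M$, so a union bound gives $\mu\gtrsim|\mathcal H|^{-1/M}$. For real weights, one cannot replace $\log|\mathcal H|$ by the VC dimension or by the number of parameters. Section 3 gives a network with $O(n+M)$ parameters whose error region contains $M$ random points and has volume $e^{-\Omega(n)}$. Any proof must therefore use the architecture.

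**Related previous work.** Sanyal et al. [SDKT21] and Paleka and Sanyal [PS23] showed that interpolating label noise causes adversarial risk. The general bound of [PS23] needs a sample as large as a covering number, which is exponential in $n$ on the sphere. They show that this is nearly tight for arbitrary interpolators, and they call for results that use inductive bias.

Von Berg et al. [BFD+26] bound the expected distance to the decision boundary of interpolating classifiers from finite classes. For infinite classes they pass to a stronger notion based on the output margin. More et al. [MDP+26] approach the question of [BS21] through the Rademacher complexity of robust losses.

The closest work on unrestricted weights is by Shmalo [Shm26], who proves the conjecture of [BLN21] up to a logarithm for piecewise linear activations. That result concerns the Lipschitz constant. We know of no earlier work that determines the test-time attack radius for unrestricted weights.

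**Discussion.** We make no assumption about the training algorithm, and the noisy labels may be chosen after seeing the instances. Perturbations are taken in $\mathbb R^n$. We prove that they exist and do not address the cost of finding them.

### 1.1 Our Contribution and Results

**Inherent bounds for one hidden layer.** We prove that a network with $k$ units that memorizes $M$ noisy labels has an error region whose slight thickening has volume at least $\exp(-\tilde O(1+kn/M))$. Isoperimetry then bounds the risk and the robustness, for concentrated distributions and for their mixtures.

For regression, the setting of [BLN21, BS21], the answer is complete up to a logarithmic factor. For classification it is unconditional up to a width about $\sqrt n$ times the interpolation threshold $M/n$. Beyond that width we need a weak stability condition, which we do not know how to remove.

**A comparison across depths.** We give a matching construction with one hidden layer, and we show that deeper networks violate the law. Table 1 summarizes the results on the sphere.

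| Model | Condition | Best possible robustness |
|---|---|---|
| One hidden layer, regression | any $k$ | $\tilde O(\sqrt{1/n+k/M})$ |
| One hidden ReLU layer, classification | $k\le M/(32\sqrt n)$ | $\tilde O(\sqrt{1/n+k/M})$ |
| The same, with stable memorization | $k\le M/8$ | $\tilde O(\sqrt{1/n+k/M})$ |
| One hidden ReLU layer (construction) | $\tilde\Omega(M/n)\le k\le M$ | $\Omega(\sqrt{k/M})$ |
| Two hidden threshold layers (construction) | $O(n+M/n)$ units | $\Omega(1)$ |

*Table 1: Robustness on test instances after memorizing $M$ noisy labels.*

To bound the volume, we hide each memorized point in a large pool of fresh points. A network with a tiny error region singles out the hidden points, and we show that it can do so for only a few choices of them. The tools are classical: ghost samples [VC71], barycentric spanners [AK08], and sign patterns of polynomials [War68, GJ95]. The new steps are Lemmas 4.8 and 4.9, whose counts depend only weakly on the pool size.

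## 2 Definitions of Adversarial Risk and Memorization

**Notation.** The norm is Euclidean, and $\mathcal Ball_r(x)$ is the closed ball in $\mathbb R^n$. The *$r$-expansion* of a set $\mathcal S$ is $\mathcal S_r=\bigcup_{x\in\mathcal S}\mathcal Ball_r(x)$. The training instances are $x_1,\dots,x_m$. The letters $C,C'$ denote constants that depend only on the degree $\Delta$ below and may change between occurrences. Events that quantify over networks are projections of Borel sets, and we use completed measures.

**Definition 2.1 (Networks).** A *network of width $k$ and degree $\Delta\ge1$* is a function
$$f(x)=\ell(x)+\sum_{j=1}^k\Big(p_j(s_j(x))+\mathbf 1[s_j(x)>0]\,q_j(s_j(x))\Big),\qquad s_j(x)=\langle w_j,x\rangle-b_j.$$
Here $\ell$ is affine, $\|w_j\|=1$, and $p_j,q_j$ are polynomials of degree at most $\Delta$. All coefficients are arbitrary reals. It is a *ReLU network* if $p_j=0$ and $q_j(t)=a_jt$. The bits $\mathbf 1[s_j(x)>0]$ are the *gates*, and the sets $\{s_j=0\}$ are the *hyperplanes* of $f$.

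Normalizing $w_j$ loses nothing, since its scale can be moved into $p_j$ and $q_j$. A neuron whose activation is piecewise polynomial with $B\ge1$ breakpoints is a sum of at most $2B$ such units.

**Definition 2.2 (Error region and memorization).** The ground truth $c$ is fixed before the instances are drawn.

- **Classification.** Here $c\colon\mathbb R^n\to\{\pm1\}$ is any Borel function, and $\mathcal E(f)=\{x: c(x)f(x)\le0\}$. A point is *memorized* if it lies in $\mathcal E(f)$.
- **Regression with tolerance $\alpha\in(0,1]$.** Here $c\colon\mathbb R^n\to[-1,1]$, and $\mathcal E(f)=\{x:|f(x)-c(x)|>\alpha\}$. A point $x$ is *memorized* if $2\alpha\le|f(x)-c(x)|\le4$.

**Definition 2.3 (Error-region risk and robustness, following [DMM18]).**
$$\mathsf{Risk}_r(f)=D(\mathcal E(f)_r),\qquad \mathsf{Rob}(f)=\mathbf E_{x\gets D}\big[\operatorname{dist}(x,\mathcal E(f))\big].$$

If $c$ is constant on the $r$-ball around each point in the support of $D$, then $\mathsf{Risk}_r$ is the usual robust test error.

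**How does fitting noise lead to memorization?** A classifier that fits a flipped label memorizes that instance.

For regression, let the labels $y_i$ lie in $[-1,1]$. Suppose the empirical mean square loss of $f$ is at least $\varepsilon$ below that of $c$. The gain $(y_i-c(x_i))^2-(y_i-f(x_i))^2$ at the $i$-th point is at most $\min\{4,\,4|f(x_i)-c(x_i)|\}$, and it is negative if $|f(x_i)-c(x_i)|>4$. With $\alpha=\varepsilon/16$, a point that is not memorized therefore gains at most $\varepsilon/2$. Hence at least $\varepsilon m/8$ points are memorized.

**Problem Setup 1.** Fix $\Lambda\ge1$ and $\beta\in(0,1/2]$.

- A distribution is *admissible* if it is supported on $\mathcal Ball_1(0)$ and its projection on every unit vector has density at most $\Lambda$.
- It is *$\sigma$-concentrated* if $\Pr[g-\mathbf Eg\ge t]\le e^{-t^2/\sigma^2}$ for every $1$-Lipschitz $g$ and every $t\ge0$. Whenever $\sigma$ appears, we take $\Lambda\ge1/\sigma$.
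- In regression, $c$ is $\Lambda$-Lipschitz.
- In classification we set $\alpha=1$. A point $x$ is *stably memorized* if $\mathcal Ball_{1/\Lambda}(x)\subseteq\mathcal E(f)$.

Throughout,
$$L=\ln\frac{2kmn\Lambda}{\alpha\beta},\qquad \tau=\Big(\frac{\beta}{10\,kmn\Lambda}\Big)^2.$$

**Remark 2.4.** Increasing $\Lambda$ weakens all the assumptions and affects our bounds only through the logarithm $L$. For $n\ge3$, the uniform distribution on the unit sphere is admissible with $\Lambda=\sqrt n$. It is $\sigma$-concentrated with $\sigma^2=2/(n-1)$ [Led01].

## 3 A Comparative Study of One and Two Hidden Layers

In this section the instances are uniform on the unit sphere and $c\equiv-1$. Exactly $M$ labels, chosen independently of the instances, are flipped to $+1$. Both constructions fit all $m$ labels exactly, so they apply to classification and to regression.

### 3.1 One Hidden Layer

We use the grouping construction of [Bau88, BLN21] and analyze it on test instances.

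**Theorem 3.1.** *Let $k\le M$ and $kn\ge CM\ln(2km/\beta)$, and put $r=\frac1{12}\sqrt{k/M}$. With probability at least $1-\beta$, some ReLU network of width $k$ fits all labels and has $\mathsf{Risk}_r(f)\le\beta$.*

*Proof.* Split the flipped points into $k$ groups of size at most $g=\lceil M/k\rceil\le 2M/k$. Since $g/n$ is at most a small constant, the matrix formed by one group has least singular value at least $1/2$, except with probability $2e^{-\Omega(n)}$ [Ver12, Theorem 5.58]. In that case there is a vector $v_j$, depending only on group $j$, with $\|v_j\|\le2\sqrt g$ and $\langle v_j,x_i\rangle=1$ on the group. Put
$$f(x)=-1+4\sum_j\max\{0,\langle v_j,x\rangle-\tfrac12\}.$$

For $x$ independent of group $j$, we have $\Pr[\langle v_j,x\rangle>1/4]\le e^{-(n-1)/(128g)}\le\beta/(2km)$. By a union bound, with probability at least $1-\beta$ every unit is inactive on all training points outside its group, and $f$ fits the labels.

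A test point has $\langle v_j,x\rangle\le1/4$ for all $j$ with probability at least $1-\beta$. Since $r\|v_j\|\le1/4$, we then have $f=-1$ on $\mathcal Ball_r(x)$. ∎

### 3.2 Two Hidden Layers

**Theorem 3.2.** *Let $n$ be large and $m\le e^{n/200}$. With probability at least $1-e^{-n/2}$, some threshold network with two hidden layers, $O(n+M/n)$ units and $O(n+M)$ nonzero parameters fits all labels and has $\mathsf{Risk}_{1/2}(f)\le e^{-n/200}$. The same holds for ReLU networks with three hidden layers.*

*Proof.* The first layer computes $u(x)=(\mathbf 1[x^{(l)}>0])_{l\le n}$, where $x^{(l)}$ is the $l$-th coordinate. Split the flipped points into $G=O(1+M/n)$ groups of size at most $\lceil n/100\rceil$.

The vectors $u(x_i)$ of group $j$ have an affine hull of dimension at most $n/100$. This hull contains at most $2^{n/100}$ points of $\{0,1\}^n$. A generic integer combination of its defining equations gives an integer affine function $v_j$ that vanishes on exactly those points of the cube. Put
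$$f(x)=-1+2\sum_{j\le G}\big(\mathbf 1[v_j(u(x))>-\tfrac12]-\mathbf 1[v_j(u(x))>\tfrac12]\big).$$
This fits the labels unless some training point falls in the hull of a group to which it does not belong. That has probability at most $m^22^{-0.99n}\le e^{-n/2}$.

The function $f$ equals $-1$ outside at most $m2^{n/100}$ orthants. The distance from a test point to a fixed orthant is $1$-Lipschitz and has second moment $1/2$. By concentration its mean is at least $0.7$ for large $n$, so it is at most $1/2$ with probability at most $e^{-(n-1)/50}$. A union bound over the orthants gives the stated risk.

For ReLU units, choose $t>0$ so that every coordinate of every training point exceeds $2t$ in absolute value. Replace the bits of $u$ by the ramps $\min\{1,\max\{0,x^{(l)}/t\}\}$, and let $\pi(x)=\sum_l\max\{0,2-|x^{(l)}|/t\}$. Use
$$f=-1+2\max\Big\{0,\ \sum_{j\le G}\max\{0,1-|v_j(u)|\}-G\pi\Big\}.$$
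Each hat function is a combination of three ReLUs. If some $|x^{(l)}|\le t$, then $\pi\ge1$ and $f=-1$. Otherwise $u$ is Boolean, and $f=-1$ outside the same orthants. The training values are unchanged. ∎

## 4 Inherent Bounds on Risk and Robustness for One Hidden Layer

Consider Problem Setup 1. Let $x_i\gets D_i$ be independent, with each $D_i$ admissible. For a sufficiently large $C$, put
$$\mu_M=\exp\big(-CL(1+kn/M)\big).$$
A set $I\subseteq[m]$ of size $M$ is *exposed* for $f$ if $D_i(\mathcal E(f)_{1/\Lambda})\ge\mu_M$ for some $i\in I$.

**Theorem 4.1 (Volume of the error region: classification).** *With probability at least $1-\beta$, the following holds for all ReLU networks $f$ of width $k$. A set $I$ of $M$ indices is exposed if either*

*(a) $M\ge32k\sqrt n$ and every $x_i$ with $i\in I$ is memorized, or*

*(b) $M\ge8k$ and every $x_i$ with $i\in I$ is stably memorized.*

**Theorem 4.2 (Volume of the error region: regression).** *With probability at least $1-\beta$, for all networks $f$ of width $k$ and degree $\Delta$, every nonempty set of indices of memorized points is exposed.*

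The proofs are in Section 4.1. We first derive the consequences for risk and robustness. In both corollaries, $f$, $M$ and the meaning of "memorized" are as in any one of Theorems 4.1(a), 4.1(b) and 4.2. We write
$$r_M=C\sigma\sqrt{L(1+kn/M)}.$$

**Corollary 4.3 (Test-time law of robustness).** *Let the instances be i.i.d. from an admissible $\sigma$-concentrated distribution $D$. With probability at least $1-\beta$, every $f$ that memorizes at least $M$ training points satisfies*
$$\mathsf{Rob}(f)\le r_M\qquad\text{and}\qquad\mathsf{Risk}_{r_M}(f)\ge1-\beta.$$

*Proof.* Let $g(x)=\operatorname{dist}(x,\mathcal E(f)_{1/\Lambda})$. By the theorems and by concentration of $-g$,
$$\mu_M\le\Pr[g=0]\le e^{-(\mathbf Eg)^2/\sigma^2}.$$
Hence $\mathsf{Rob}(f)\le\sigma\sqrt{\ln(1/\mu_M)}+1/\Lambda$. By concentration again, $\operatorname{dist}(x,\mathcal E(f))<\mathsf{Rob}(f)+\sigma\sqrt{\ln(1/\beta)}$ with probability at least $1-\beta$. Both bounds are at most $r_M$. ∎

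**Example.** On the sphere, $r_M=O(\sqrt{L(1/n+k/M)})$, which matches Theorem 3.1 up to a factor $O(\sqrt L)$. Suppose a regressor beats the noise level by a constant $\varepsilon$, and that it has adversarial risk below $1/2$ at a constant radius and tolerance $\varepsilon/16$. For $m$ polynomial in $n$, it must then have $\tilde\Omega(m)$ units, however large its weights are.

**Corollary 4.4 (Mixtures).** *Let $D$ be a mixture of $J$ admissible $\sigma$-concentrated distributions. With probability at least $1-2\beta$, every $f$ that memorizes an $\eta$ fraction of the training points satisfies*
$$\mathsf{Risk}_{r_M}(f)\ \ge\ \eta-\frac Mm-\sqrt{\frac{J+\ln(1/\beta)}{2m}}-\beta.$$

*Proof.* Condition on the component of each $x_i$ and apply the theorems. Call a component *vulnerable* if it gives $\mathcal E(f)_{1/\Lambda}$ mass at least $\mu_M$. Fewer than $M$ memorized points come from the other components. So at least $\eta m-M$ training points come from vulnerable ones.

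Apply Hoeffding's inequality to all $2^J$ sets of components. With probability at least $1-\beta$, each set has weight at least its empirical frequency minus the square root above. On each vulnerable component the risk is at least $1-\beta$, as in Corollary 4.3. ∎

### 4.1 Proving Theorems 4.1 and 4.2

Let $\deg_f(x)$ be the number of units $j$ with $|s_j(x)|\le\tau$. A network may pass hyperplanes through training points, but it cannot do so too often.

**Lemma 4.5.** *With probability at least $1-\beta/4$, every $f$ of width $k$ has $\sum_{i\le m}\deg_f(x_i)\le8kn$.*

*Proof.* Take nets of directions and offsets. Within the unit ball, every slab of half-width $\tau$ then lies in one of $(5/\tau)^{n+1}$ fixed slabs of half-width $2\tau$. A fixed slab contains $4(n+1)$ training points with probability at most $(4m\Lambda\tau)^{4(n+1)}\le\tau^{2(n+1)}$. The union bound is $(5\tau)^{n+1}\le\beta/4$. Outside this event, each hyperplane contributes less than $4(n+1)\le8n$ to the sum. ∎

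**Definition 4.6 (Pools and isolation).** *Pools* are lists $\mathcal Z_1,\dots,\mathcal Z_M$, where $M\le m$, of $N$ points each from $\mathcal Ball_2(0)$. Entries are distinguished by their positions. A *transversal* chooses one entry $z_i$ from each pool. A network $f$ *isolates* the transversal if it memorizes every $z_i$ and no other entry lies in $\mathcal E(f)_\tau$.

**Lemma 4.7 (From counting to volume).** *Fix a side condition on $(f,z_1,\dots,z_M)$. Suppose that, for all pools, at most $Q$ transversals are isolated by networks satisfying it. Let $z_i\gets D_i'$ be independent, where each $D_i'$ is supported on $\mathcal Ball_2(0)$. Then the following event has probability at most $2Q/N^M$: some $f$ satisfies the side condition, memorizes all $z_i$, and has $D_i'(\mathcal E(f)_\tau)\le1/(2MN)$ for all $i$.*

*Proof.* Fill $\mathcal Z_i$ with independent draws from $D_i'$, and choose a uniform transversal. The chosen points have the required law and are independent of the other entries.

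If the event holds for the chosen points, fix a witness $f$. With probability at least $1/2$, all other entries avoid $\mathcal E(f)_\tau$, and $f$ isolates the transversal. On the other hand, given the pools, a uniform transversal is isolated under the side condition with probability at most $Q/N^M$. ∎

**The sketch of a transversal.** Both counting lemmas begin by recording the same information. Let $f$ isolate $(z_1,\dots,z_M)$.

If $|b_j|\le3$, choose an affine function $\tilde s_j$ within $\tau/4$ of $s_j$ on $\mathcal Ball_2(0)$, from a fixed family of size $e^{CLn}$. If $|b_j|>3$, let $\tilde s_j$ be the constant $\operatorname{sign}(-b_j)$. Put
$$T_i=\{j:|\tilde s_j(z_i)|\le\tau/2\},\qquad\text{so that }|T_i|\le\deg_f(z_i).$$
The *sketch* consists of all $\tilde s_j$, all $T_i$, and the gates of the units in $T_i$ at $z_i$. There are at most $e^{CL(kn+S)}$ sketches with $\sum_i|T_i|\le S$.

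An entry $z\in\mathcal Z_i$ is a *candidate* if $|\tilde s_j(z)|>\tau/2$ for all $j\notin T_i$. For a candidate $z$, define $\gamma(z)\in\{0,1\}^k$ as follows. For $j\in T_i$ use the recorded gate, and for $j\notin T_i$ use $\mathbf 1[\tilde s_j(z)>0]$. The sketch determines the candidates and their vectors $\gamma$. Moreover:

- **(S1)** $z_i$ is a candidate, and $\gamma(z_i)$ is its true vector of gates.
- **(S2)** If $z\in\mathcal Z_i$ is a candidate and $j\notin T_i$, then gate $j$ equals $\gamma_j(z)$ throughout $\mathcal Ball_{\tau/4}(z)$.

Property (S2) is clear when $|b_j|>3$. Otherwise it follows from $|s_j(x)-\tilde s_j(z)|\le\tau/2$ on that ball.

**Lemma 4.8 (Counting for classification).** *Let $0\le s\le k$ be an integer. The number of transversals isolated by ReLU networks of width $k$ with $\deg_f(z_i)\le s$ for all $i$ is at most*
$$N^{(k+1)(s+2)}\exp\big(CL(kn+Ms+k(s+1)^2)\big).$$

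*Proof.* We give every unchosen candidate a linear certificate, and describe all the certificates by means of only $k+1$ of them. Units with $a_j=0$ can be dropped. Record the sketch and the signs of the $a_j$.

**Step 1: Certificates.** For $v\in\mathbb R^{k+1}$, define the affine function $g_v=v_0\ell+\sum_jv_ja_js_j$. For a candidate $z\in\mathcal Z_i$, let $G(z)$ be the matrix whose at most $s+1$ columns are
$$-c(z)\,(1,\gamma(z))\qquad\text{and}\qquad(2\gamma_j(z)-1)\operatorname{sign}(a_j)\,e_j\quad(j\in T_i).$$
The record determines $G(z)$. By (S1), and because $z_i$ is memorized,
$$g_{G(z_i)\lambda}(z_i)\ge0\qquad\text{for all }\lambda\ge0.\tag{1}$$

Now let $z$ be an unchosen candidate, and let $\mathcal B=\mathcal Ball_{\tau/4}(z)$. On $\mathcal B$ we have $cf>0$. Since $f$ is continuous, it has constant sign there, so $c(z)f>0$ on $\mathcal B$.

Suppose some $x\in\mathcal B$ had $g_v(x)\ge0$ for every column $v$ of $G(z)$. Together with (S2), the columns indexed by $T_i$ would give $\max\{0,s_j(x)\}=\gamma_j(z)s_j(x)$ for all $j$. The first column would then give $c(z)f(x)\le0$, a contradiction.

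By the minimax theorem, some convex combination of the columns therefore gives a function that is negative on all of $\mathcal B$. Rescaling it, we obtain a *certificate* $v=G(z)\lambda$ with $\lambda\ge0$ and
$$g_v(z)=-1,\qquad\|\nabla g_v\|\le4/\tau.\tag{2}$$
The gradient bound holds because $g_v$ stays negative on $\mathcal B$. It does not depend on the size of the weights.

**Step 2: A basis of certificates.** Fix one certificate for each unchosen candidate. By Fact A.1, there are linearly independent certificates $v^1,\dots,v^R$, with $R\le k+1$, such that every certificate is a combination of them with coefficients in $[-1,1]$. Add three items to the record:

- the pool entries from which $v^1,\dots,v^R$ come;
- standard basis vectors that complete $v^1,\dots,v^R$ to a basis of $\mathbb R^{k+1}$;
- for each $l\le R$, a rounded affine function $\tilde g_l$ within $1/(4(k+1))$ of $g_{v^l}$ on $\mathcal Ball_2(0)$.

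By (2), each $\tilde g_l$ can be taken from a fixed family of size $e^{CLn}$. So there are at most $N^{k+1}e^{CL(kn+Ms)}$ records.

Let $B$ be the matrix whose columns are the completed basis. Given the record, $B$ is an affine function of the vector $\omega$ that lists the coefficients $\lambda$ of $v^1,\dots,v^R$. This vector has at most $(k+1)(s+1)$ real coordinates.

**Step 3: Recovering the transversal.** Call a candidate $z$ *refuted* if, for some $\lambda\ge0$, the vector $u=B^{-1}G(z)\lambda$ satisfies
$$|u_l|\le1\ \ (l\le R),\qquad u_l=0\ \ (l>R),\qquad\sum_{l\le R}u_l\,\tilde g_l(z)\le-\tfrac12.\tag{3}$$
Under the first two conditions, the sum in (3) is within $1/4$ of $g_{G(z)\lambda}(z)$. By (2), every unchosen candidate is refuted. By (1), no $z_i$ is refuted. Hence the record and the set of refuted candidates determine the transversal.

Multiply (3) by $(\det B)^2$. For each candidate, refutation becomes the solvability of $O(k)$ linear inequalities in at most $s+1$ unknowns. The coefficients are polynomials in $\omega$ of degree $O(k)$. By Fact A.3, solvability is determined by the signs of $e^{CL(s+1)}$ minors, each of degree $O(k^2)$.

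There are at most $MN$ candidates. By Fact A.2, for a fixed record all these minors together have at most $\big(Ne^{CL(s+1)}\big)^{(k+1)(s+1)}$ sign patterns. Multiplying by the number of records proves the lemma. ∎

In regression, the network is bounded from both sides near the unchosen entries. This lets us remove the dependence on $N$ altogether.

**Lemma 4.9 (Counting for regression).** *At most $e^{CLkn}$ transversals are isolated by networks of width $k$ and degree $\Delta$ with $\sum_i\deg_f(z_i)\le8kn$.*

*Proof.* Record the sketch, which has $e^{CLkn}$ possible values.

**Step 1: Freezing the nearby gates.** For each $i$, let the rows of $W_i$ be a maximal linearly independent subset of $\{w_j:j\in T_i\}$. Choose a set $H_i$ of columns for which the square submatrix $W_i'$ has the largest absolute determinant. Record these row and column indices. This takes $e^{CLkn}$ possible values, since $\sum_i|T_i|\le8kn$.

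Put $A_i=(W_i')^{-1}W_i$ and $u_i=A_iz_i$. By Cramer's rule, the entries of $A_i$ lie in $[-1,1]$. Let $P_iz$ be the point obtained by subtracting $A_iz-u_i$ from the coordinates of $z$ in $H_i$. If $T_i$ is empty, $P_i$ is the identity. The map $P_i$ is affine, it fixes $z_i$, and it satisfies $W_iP_iz=W_iz_i$. Therefore
$$s_j(P_iz)=s_j(z_i)\qquad\text{for all }z\text{ and all }j\in T_i.\tag{4}$$

Let $\omega$ list the parameters of $f$ and the entries of all the $u_i$. It has at most $Ckn$ coordinates. The entries of $A_i$ and $u_i$ are rational functions of $\omega$ of degree at most $n$, and they are bounded by $2\sqrt n$. Round them down to multiples of $\epsilon=\alpha\tau/(24n^2)$, and record the results $\tilde A_i$ and $\tilde u_i$. By Fact A.2, there are $e^{CLkn}$ possibilities for all $i$ together.

Call a candidate $z\in\mathcal Z_i$ a *survivor* if $\|\tilde A_iz-\tilde u_i\|_\infty\le3n\epsilon$. Rounding changes each coordinate of $A_iz-u_i$ by at most $3n\epsilon$. So $z_i$ survives, and every survivor has $\|P_iz-z\|\le6n^2\epsilon=\alpha\tau/4$. By (S2) and (4), the gates at $P_iz$ are exactly $\gamma(z)$.

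**Step 2: A linear space fixed by the record.** On the survivors in $\mathcal Z_i$, define $g_i(z)=f(P_iz)$. By Step 1, $g_i$ lies in the space $\mathcal V_i$ spanned by the functions $\phi(z)$ and $\gamma_j(z)\phi(z)$, where $\phi$ ranges over monomials of degree at most $\Delta$. There are $K\le(k+1)(n+1)^\Delta$ such functions, and the record determines them.

Isolation, the Lipschitz bound on $c$, and $\Lambda\tau\le1$ give
$$|g_i(z_i)-c(z_i)|\ge2\alpha,\qquad|g_i(z)-c(z)|\le\tfrac54\alpha\quad\text{for every unchosen survivor }z.\tag{5}$$
Also $|g_i|\le5$ on all survivors.

Apply Fact A.1 to the vectors in $\mathbb R^K$ that list the values of the spanning functions at each survivor. It yields at most $K$ *test points*, chosen by a fixed rule from the record, such that
$$\max_{\text{survivors}}|g|\ \le\ K\max_{\text{test points}}|g|\qquad\text{for all }g\in\mathcal V_i.\tag{6}$$

**Step 3: Recovering the transversal.** For a test point $z$, the gates at $P_iz$ are known. So $g_i(z)$ is a fixed rational function of $\omega$, of degree at most $Cn$. Record these at most $MK$ values, rounded down to multiples of $\alpha/(2K)$. By Fact A.2, there are again $e^{CLkn}$ possibilities.

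Suppose two isolated transversals have the same record, with functions $g_i$ and $g_i'$. By (6), $|g_i-g_i'|\le\alpha/2$ on all survivors. By (5), they choose the same entry of $\mathcal Z_i$ for every $i$. ∎

*Proof of Theorems 4.1 and 4.2.* For each $M$, let $N=\lceil\exp(C'L(1+kn/M))\rceil$. Take the constant in $\mu_M$ large enough that $\mu_M\le1/(2MN)$. Note that $\mathcal E(f)_\tau\subseteq\mathcal E(f)_{1/\Lambda}$.

In each case below, we apply Lemma 4.7 to index sets of a size $M'\in[M/2,M]$, with
$$Q\le N^{M'/2}e^{CL(kn+M)}.\tag{7}$$
For large $C'$, this bounds the probability for one index set by
$$2e^{CL(kn+M)}N^{-M/4}\le\tfrac\beta4(2m)^{-M}.$$
Summing over the at most $m^M$ sets and over all $M\ge1$ gives a total of at most $\beta/4$.

**Theorem 4.2.** Take $M'=M$. On the event of Lemma 4.5, the side condition of Lemma 4.9 holds, and that lemma gives (7). The failure probability is at most $\beta/2$.

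**Theorem 4.1(a).** Work on the event of Lemma 4.5. By Markov's inequality, $I$ has a subset of size $M'=\lceil M/2\rceil$ on which $\deg_f(x_i)\le s$, where $s=\min\{k,\lfloor16kn/M\rfloor\}$. Since $M\ge32k\sqrt n$,
$$(k+1)(s+2)\le\frac{32k^2n}{M}+4k\le\frac M4.$$
In particular, $Ms+k(s+1)^2\le2M(s+1)\le32kn+2M$. So Lemma 4.8 gives (7). The failure probability is at most $\beta/2$.

**Theorem 4.1(b).** Let $x_i'=x_i+\xi_i$, where the $\xi_i$ are independent and uniform on $\mathcal Ball_{1/(2\Lambda)}(0)$. Let $D_i'$ be the law of $x_i'$. Then $D_i'(\mathcal E(f)_\tau)\le D_i(\mathcal E(f)_{1/\Lambda})$.

Suppose the claim fails for $x_1,\dots,x_m$, and fix a witness $(f,I)$ before drawing the $\xi_i$. By stability, every $x_i'$ with $i\in I$ is memorized. Projections of $\xi_i$ have density at most $2n\Lambda$. So with probability at least $1-4kmn\Lambda\tau\ge1/2$, all the $x_i'$ have $\deg_f(x_i')=0$.

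Apply Lemma 4.8 with $s=0$ and $M'=M$. It gives (7), because $2(k+1)\le M/2$. The event for the points $x_i'$ thus has probability at most $\beta/4$, and (b) fails with probability at most $\beta/2$. Together with (a), this proves Theorem 4.1. ∎

## 5 Conclusions

A two-layer network that fits noise leaves an error region large enough for isoperimetry to bring it close to almost every test instance. Large weights do not prevent this. The resulting radius $\sqrt{k/M}$ is the reciprocal of the Lipschitz constant conjectured in [BLN21]. For deeper networks with unrestricted weights, Theorem 3.2 shows that the same law fails.

Three questions remain open.

1. Can stability be removed from Theorem 4.1 when $M/(32\sqrt n)<k\le M/8$? In most of that range, the certificates of Lemma 4.8 have more real parameters than there are memorized points.
2. Does Theorem 4.2 hold for activations such as the sigmoid, which are not piecewise polynomial?
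3. Is the factor $\sqrt L$ between Corollary 4.3 and Theorem 3.1 necessary?

## A Some Useful Facts

**Fact A.1 (Barycentric spanners [AK08]).** *Every finite set of vectors contains a basis of its span in which all members of the set have coefficients in $[-1,1]$.*

*Proof.* Take a basis from the set of maximal volume and apply Cramer's rule. ∎

**Fact A.2 (Sign patterns [War68]; [Mat02, Theorem 6.2.1]).** *Any $S\ge1$ polynomials of degree at most $d\ge1$ in $p$ real variables have at most $(50dS)^p$ sign patterns in $\{-,0,+\}^S$.*

*Consequently, consider $S$ rational functions whose numerators and denominators have degree at most $d$. Restrict to points where all of them are defined and lie in $[-U,U]$, and round their values down to multiples of $\epsilon$. This produces at most $\big(50dS(2U/\epsilon+4)\big)^p$ vectors.*

*Proof of the consequence.* The rounded value of $a/b$ is determined by the signs of $b$ and of $a-t\epsilon b$, for the integers $|t|\le U/\epsilon+1$. ∎

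**Fact A.3.** *Whether a system $A\lambda\le b$ is solvable is determined by the signs of the square minors of $(A\mid b)$.*

*Proof.* By Farkas' lemma and Carathéodory's theorem, the system is unsolvable exactly when $(0,\dots,0,-1)$ is a nonnegative combination of linearly independent rows of $(A\mid b)$. Append this vector as a new row. Independence, membership in the span, and the signs of the coefficients are all determined by signs of minors of the enlarged matrix. Up to a fixed sign, each such minor is $0$, $1$, or a minor of $(A\mid b)$. ∎
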